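# Tight Regret Bounds at Generic Profiles for Reliability-aware Demand Response with Time-Varying Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand response aggregator must learn which users respond while keeping their total load reduction near a target. Li, Hu and Li (2020) modelled this as a combinatorial bandit with $n$ Bernoulli users and squared loss. For time-varying targets, their regret bound for the algorithm CUCB-Avg has a leading term of order $n^2\sqrt{T\log T}$. We determine how far this term can be lowered when the targets are set in advance and bounded by $\bar D$, the profile $p$ of response probabilities is fixed and generic (in particular, free of ties), and $T\to\infty$. We give an explicit entropy functional $\kappa(p)$ such that CUCB-Avg has regret at most $19\kappa(p)\sqrt T+O(\log^2T)$. No policy improves the worst-case coefficient by more than a universal factor, except on a null set of profiles. For $K=\min(n,\bar D)\ge2$, the largest coefficient has order $\sqrt{K\log K}$. Nondecreasing targets already force this order, whereas the order for constant or nonincreasing targets is $\sqrt K$.

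## 1 Introduction

In residential demand response (DR), an aggregator asks some households to reduce their load, and each complies with an unknown probability. Both a shortfall and an excess disturb the grid. The aggregator therefore has to learn whom to call and also how many to call.

Li, Hu and Li (2020) cast this task as a combinatorial multi-armed bandit (CMAB). Their algorithm CUCB-Avg orders the users by upper confidence bounds and chooses their number by sample averages. They proved $O(\log T)$ regret for a fixed target, with a constant that depends on that target. Uniformly over bounded target sequences, they proved

$$\mathrm{Regret}(T)\le (1+o(1))\,2n^2\sqrt{2\alpha T\log T} \tag{1}$$

at each fixed profile, where $\alpha>2$ is a tuning parameter. They left lower bounds and a better dependence on $n$ as open problems.

### 1.1 Our Contributions

We solve both problems for the bound (1) at generic profiles (Assumption 1), with targets set in advance. Order the users so that $p_1>\dots>p_n$, and suppose that the largest permitted target $\bar D$ needs $m$ of them. Define

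$$w_i=p_{i+1}^2\,p_i(1-p_i),\qquad W=\sum_{i<m}w_i,\qquad \kappa(p)^2=\sum_{i<m}w_i\log\frac{eW}{w_i}. \tag{2}$$

Thus $\kappa^2=W(1+H)$, where $H$ is the Shannon entropy of the weights $w_i/W$.

First, we show that CUCB-Avg, unchanged, has regret at most $19\kappa(p)\sqrt T+O(\log^2T)$ (Theorem 1).

Second, we prove that every policy has worst-case regret at least a universal multiple of $\kappa(p)\sqrt T$. This holds somewhere in each neighbourhood of a generic $p$ for all large $T$, and at almost every $p$ for infinitely many $T$ (Theorem 2). The hard targets form a rising staircase, which depends on $T$ and on the approximate profile. It may be announced to the policy in advance.

Third, we identify the coefficient for constant and for nonincreasing targets, again up to universal factors. In the worst case over generic profiles, time variation costs a factor of order $\sqrt{\log\min(n,\bar D)}$, and falling targets do not incur it (Corollary 1).

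### 1.2 Related Work

*Learning-based demand response.* The model appears in Li, Hu and Li (2018, 2020). The bound (1) is the best we know of for time-varying targets in this model, and we know of no earlier lower bound. We use their offline solution and their count of exploration rounds. Chen, Nie and Li (2020) study contextual user selection, and Brégère et al. (2019) track a target through tariffs. Those models differ from the present one.

*Combinatorial multi-armed bandits.* Nearly tight worst-case bounds are known for linear rewards (Kveton et al., 2015; Ye et al., 2025). For monotone stochastic optimization with objective range $G$, Hu and Ghuge (2026) obtain regret $O(G\sqrt{nT}\log^{3/2}(2nT))$. These results concern a fixed objective and do not give the coefficient of $\sqrt T$ at an individual profile.

*Bandits with covariates.* The target acts as a covariate. Goldenshluger and Zeevi (2009) showed that covariates near one unknown decision boundary can force polynomial regret, and our constant-target bound has the same mechanism. The entropy in (2) comes from many nested boundaries that share their data. Near a boundary, one additional user can be sampled almost free of charge, much as in the opportunistic bandits of Wu, Guo and Liu (2018). Our lower bound accounts for these samples.

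*Lower-bound techniques.* We use Le Cam's two-point method, and our almost-everywhere statement follows his principle that superefficiency is confined to null sets (Le Cam, 1953). Our prior is the classical Lévy–Ciesielski tent expansion, rescaled to give each scale equal weight. Dekel et al. (2014) used a different multiscale Gaussian process, indexed by time, for bandits with switching costs.

**Notations.** We write $[k]=\{1,\dots,k\}$, $[0]=\emptyset$ and $a\wedge b=\min(a,b)$. Logarithms are natural unless a base is shown, and empty sums and maxima are zero. The relation $\asymp$ means equality up to universal positive factors.

## 2 Problem Formulation

There are $n\ge2$ users with an unknown profile $p\in[0,1]^n$. Fix $\bar D\ge2$ and a deterministic target sequence $\mathbf D=(D_1,\dots,D_T)\in(0,\bar D]^T$.

In round $t$, the aggregator sees $D_t$, selects $S_t\subseteq[n]$, and observes $X_{t,i}\sim\mathrm{Bern}(p_i)$ for each $i\in S_t$. Responses are independent across users and rounds. The loss is $(\sum_{i\in S_t}X_{t,i}-D_t)^2$.

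Put $d_t=D_t-\frac12$ and $\bar d=\bar D-\frac12$. The expected loss of a set $S$ at target $d+\frac12$ equals $f_p(S,d)+d+\frac14$, where

$$f_p(S,d)=\Big(\sum_{i\in S}p_i-d\Big)^2-\sum_{i\in S}p_i^2 .$$

The gap $\Delta_p(S,d)=f_p(S,d)-\min_{S'}f_p(S',d)$ is at most $\bar M=\max(\bar D^2,n^2)$. The regret of a policy is

$$\mathrm{Reg}_T(p,\mathbf D)=\mathbb E\sum_{t=1}^T\Delta_p(S_t,d_t).$$

Let $R_T^{\rm all}(p)$, $R_T^{\uparrow}(p)$, $R_T^{\downarrow}(p)$ and $R_T^{\rm const}(p)$ be its suprema over all, nondecreasing, nonincreasing and constant sequences, respectively. Each is a supremum of continuous functions of $p$ and is therefore measurable. The bound (1) is a bound on $R_T^{\rm all}(p)$.

For the analysis, we label the users in decreasing order of $p_i$. Write $v_i=p_i(1-p_i)$, and call $P_k=p_1+\dots+p_k$ the $k$-th *threshold*.

**Assumption 1 (generic profile).** We have $1>p_1>\dots>p_n>0$, and $P_k\ne\bar d$ for all $k$.

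Generic profiles form an open set of full Lebesgue measure. Let $m$ be the least $k$ with $P_k>\bar d$, or $m=n$ if there is none. Besides $\kappa$ from (2), we use

$$\kappa_0(p)^2=\max_{1\le k<m}\ p_{k+1}^2\sum_{i\le k}v_i .$$

These quantities satisfy $\max_i w_i\le\kappa_0^2\le W\le\kappa^2$.

## 3 Offline Structure and the Algorithm

### 3.1 Offline Optimization

Li, Hu and Li (2020, Section 3.1) prove that $f_p(\cdot,d)$ is minimized by $[k]$, where $k\ge0$ is the least index with $P_k>d$, or $k=n$ if there is none. A direct calculation gives

$$f_p([k]\cup\{j\},d)-f_p([k],d)=2p_j(P_k-d)\qquad (j>k). \tag{3}$$

At $d=P_k$, any one extra user can therefore be added at no cost. The next lemma, proved in Appendix A, shows that there are no other free choices.

**Lemma 1.** *Let $p$ be generic and $1\le k<n$. The minimizers of $f_p(\cdot,P_k)$ are exactly the sets in*
$$\mathcal S_k=\{[k]\}\cup\{[k]\cup\{j\}:j>k\}.$$

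### 3.2 CUCB-Avg

Let $N_i(t)$ be the number of selections of user $i$ through round $t$, and let $\bar p_i(t)$ be the corresponding sample average. After an initialization of at most $n$ rounds that selects every user, CUCB-Avg acts as follows in round $t$.

1. Order the users by decreasing value of
$$U_i(t)=\Big(\bar p_i(t-1)+\sqrt{\tfrac{\alpha\log t}{2N_i(t-1)}}\Big)\wedge1 .$$
2. Select the shortest initial segment whose sample averages sum to more than $d_t$. If there is none, select everyone.

## 4 Regret Analysis

### 4.1 The Main Result

Define

$$\epsilon=\min\Big\{\min_{i<n}\frac{p_i-p_{i+1}}2,\ \frac{p_m}{2n},\ \frac{|P_m-\bar d|}{n}\Big\},\qquad \beta_T=n+\frac{2n}{\alpha-2}+\frac{\alpha n\log T}{2\epsilon^2},$$

and let $\rho_T=(\bar M+8n\log(eT))\,\beta_T$.

**Theorem 1.** *Let $p$ be generic and $\alpha>2$. For every $T$, CUCB-Avg satisfies*

$$R_T^{\rm all}(p)\le\big(2\kappa+17\sqrt W\big)\sqrt T+\rho_T\le19\kappa\sqrt T+\rho_T,$$

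$$R_T^{\downarrow}(p)\le4\kappa_0\sqrt T+\rho_T .$$

**Dependence on $T$ and $n$.** Since $\kappa^2\le n\log(en)$, the theorem replaces $n^2\sqrt{\log T}$ in (1) by $O(\sqrt{n\log n})$. For evenly spaced probabilities $p_i=1-i/(n+1)$ and $\bar D=n$, we have $\kappa^2\sim(n\log n)/20$. For $p_i=2^{-i}$, the coefficient stays bounded as $n$ grows.

**Role of $\epsilon$.** The separation between users enters only through $\rho_T=O(\log^2T)$. As with (1), the leading term dominates only when $T$ is large relative to the profile. Both $\epsilon$ and $\kappa$ are continuous on generic profiles, so the bound is locally uniform.

### 4.2 Proof of Theorem 1

**Proof outline.** Outside $O(\log T)$ rounds in expectation, the only possible mistake concerns the last selected user. Its cost is controlled by the estimation error of one threshold. The errors of individual users should partly cancel in this sum, but their sample sizes depend on the data. We replace those sample sizes by deterministic ones and bound the effect of the replacement.

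**Proof details.** Call round $t$ *good* if it follows the initialization and both of the following hold:

- $|\bar p_i(t-1)-p_i|<\sqrt{\alpha\log t/(2N_i(t-1))}$ for every user $i$;
- $N_i(t-1)>\alpha\log T/(2\epsilon^2)$ for every selected user $i$.

Let $B$ be the number of other rounds. We bound it as Li, Hu and Li do. By Hoeffding's inequality and a union bound over users and sample sizes, the first condition fails in round $t\ge2$ with probability at most $2nt^{1-\alpha}$. After the initialization, each user violates the second condition at most $\alpha\log T/(2\epsilon^2)$ times. Hence $\mathbb EB\le\beta_T$, and these rounds cost at most $\bar M\beta_T$.

Let $k_t\in\{0,\dots,m-1\}$ minimize $|P_k-d_t|$, taking the smaller index in a tie. This index is deterministic. Put $\hat P_k=\sum_{i\le k}\bar p_i(t-1)$.

**Lemma 2.** *In a good round, with $k=k_t$, the set $S_t$ is $[k]$ or $[k+1]$, and*
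$$\Delta_p(S_t,d_t)\le2p_{k+1}|\hat P_k-P_k|.$$

*Proof.* If $j$ is selected and $i<j$, then $U_j(t)<p_j+2\epsilon\le p_i\le U_i(t)$. So the selected users are $1,\dots,l$, in that order, for some $l\ge0$. Moreover, $|\hat P_r-P_r|<n\epsilon$ for $r\le l$.

If $l<k$, then $d_t<\hat P_l<P_{k-1}+p_k/2$, which contradicts the choice of $k$. If $l\ge k+2$, then $d_t\ge\hat P_{k+1}>P_{k+1}-n\epsilon$. For $k+1<m$, this again contradicts the choice of $k$. For $k+1=m$, we have $m<n$ and thus $P_m-n\epsilon\ge\bar d$, which contradicts $d_t\le\bar d$.

The algorithm therefore selects $[k+1]$ if $\hat P_k\le d_t$, and $[k]$ otherwise. The offline solution follows the same rule with $P_k$ in place of $\hat P_k$. They disagree only if $d_t$ lies between these two numbers, and (3) gives the bound. ∎

We may realize the responses as independent i.i.d. sequences $X_i^{(1)},X_i^{(2)},\dots$, where the $r$-th selection of user $i$ reveals $X_i^{(r)}$. Define

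$$M_i(s)=\sum_{r\le s}(X_i^{(r)}-p_i),\qquad e_i^*(s)=\sup_{r\ge s}\frac{|M_i(r)|}{r}.$$

Sample averages form a reversed martingale, so Doob's $L^2$ inequality gives $\mathbb Ee_i^*(s)\le2\sqrt{v_i/s}$. We also define the deterministic counts

$$s_i(t)=|\{u\le t:k_u\ge i\}|,\qquad \ell_i=|\{u\le T:k_u=i-1\}|,\qquad b_i(t)=s_i(t)+\ell_i .$$

Note that $\sum_i\ell_i\le T$.

**Lemma 3.** *Let round $t$ be good and $1\le i\le k_t$. Write $N=N_i(t-1)$, $s=s_i(t)$ and $b=b_i(t)$. Then*

$$\Big|\frac{M_i(N)}N-\frac{M_i(N\wedge b)}b\Big|\le e_i^*(s)\frac{\ell_i}{s+\ell_i}+\frac{2(B+1)}s . \tag{4}$$

*Proof.* By Lemma 2, a good round $u$ selects $i$ if $k_u\ge i$ and omits $i$ if $k_u\le i-2$. Therefore

$$s-1-B\le N\le s-1+\ell_i+B. \tag{5}$$

Let $N'$ be the point of $[s,b]$ nearest to $N$, so that $|N-N'|\le B+1$. The averages of the first $N$ and the first $N'$ terms of a sequence in $[0,1]$ differ by at most $|N-N'|/\max(N,N')\le(B+1)/s$. Also, $|M_i(N\wedge b)-M_i(N')|/b\le(B+1)/s$. Finally,

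$$\Big|\frac{M_i(N')}{N'}-\frac{M_i(N')}b\Big|\le e_i^*(s)\Big(1-\frac sb\Big).$$

Adding the three bounds proves (4). ∎

By Lemmas 2 and 3, the regret of the good rounds is at most twice the sum of the three parts below. We repeatedly use two facts. For $i\le k_t$ we have $p_{k_t+1}^2v_i\le w_i$. Over the rounds with $k_t\ge i$, the count $s_i(t)$ takes distinct values in $[T]$.

*Part 1: the martingale term.* Let

$$G_t=\sum_{i\le k_t}\frac{M_i(N_i(t-1)\wedge b_i(t))}{b_i(t)}=\sum_{u<t}\sum_{i\le k_t}\mathbf 1\{i\in S_u,\ N_i(u-1)<b_i(t)\}\frac{X_{u,i}-p_i}{b_i(t)} .$$

The weights are deterministic, and each indicator is determined before the responses of its round. The summands are therefore orthogonal, and

$$\mathbb EG_t^2\le\sum_{i\le k_t}\frac{v_i}{b_i(t)}\le\sum_{i\le k_t}\frac{v_i}{s_i(t)}. \tag{6}$$

This part is $\sum_tp_{k_t+1}\mathbb E|G_t|\le\sum_t\big(\sum_{i\le k_t}w_i/s_i(t)\big)^{1/2}$. Split the inner sum according to whether $s_i(t)\le\theta_i:=Tw_i/W$. By subadditivity of the square root, the terms with $s_i(t)\le\theta_i$ contribute at most

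$$\sum_i\sqrt{w_i}\sum_{s\le\theta_i}s^{-1/2}\le2\sum_i\sqrt{w_i\theta_i}=2\sqrt{WT}.$$

By Cauchy–Schwarz over $t$, the other terms contribute at most

$$\Big(T\sum_iw_i\sum_{\theta_i<s\le T}\frac1s\Big)^{1/2}\le\Big(T\sum_iw_i\log\frac{eT}{\theta_i}\Big)^{1/2}=\kappa\sqrt T .$$

*Part 2: the first term of (4).* Since $\int_0^\infty\frac{\ell\,ds}{\sqrt s(s+\ell)}=\pi\sqrt\ell$, this part is at most

$$2\sum_i\sqrt{w_i}\sum_{s\ge1}\frac{\ell_i}{\sqrt s\,(s+\ell_i)}\le2\pi\sum_i\sqrt{w_i\ell_i}\le2\pi\sqrt{WT}.$$

*Part 3: the second term of (4).* This part is at most $2n(\mathbb EB+1)\log(eT)\le4n\beta_T\log(eT)$.

The first claim follows because $4+4\pi<17$.

For nonincreasing targets, $k_t$ is nonincreasing. No round with $k_u=i-1$ then precedes a round with $k_t\ge i$. So (5), and the argument that follows it, hold with $\ell_i$ replaced by $0$ and with $s_i(t)=t$. Part 2 vanishes, and (6) bounds Part 1 by $\sum_t\kappa_0/\sqrt t\le2\kappa_0\sqrt T$. This proves the second claim. ∎

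## 5 Lower Bound

### 5.1 The Main Result

In this section a policy may be randomized, and it may know $T$ and the entire target sequence.

**Theorem 2.** *There is a universal constant $c>0$ such that every policy satisfies the following.*

*(i) For every generic $p$ and every neighbourhood $\mathcal O\subseteq[0,1]^n$ of $p$,*
$$\liminf_{T\to\infty}\ \sup_{p'\in\mathcal O}\frac{R_T^{\uparrow}(p')}{\sqrt T}\ge c\,\kappa(p).$$

*(ii) For Lebesgue-almost every $p$,*
$$\limsup_{T\to\infty}\frac{R_T^{\uparrow}(p)}{\sqrt T}\ge c\,\kappa(p).$$

*Both statements also hold with $R_T^{\rm const}$ and $\kappa_0$ in place of $R_T^\uparrow$ and $\kappa$.*

The constant produced by the proof is small, and we have not optimized it. The exceptional set in (ii) cannot be removed, since a policy that always plays the offline solution for one fixed profile has zero regret there.

Maximizing over profiles gives the following consequence, proved in Appendix C.

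**Corollary 1.** *Let $K=\min(n,\bar D)\ge2$. Then*

$$\inf_{\text{policies}}\ \sup_{p\text{ generic}}\ \limsup_{T\to\infty}\frac{R_T^{\mathcal C}(p)}{\sqrt T}\asymp\begin{cases}\sqrt{K\log K},&\mathcal C\in\{\mathrm{all},\uparrow\},\\ \sqrt K,&\mathcal C\in\{\mathrm{const},\downarrow\}.\end{cases}$$

*CUCB-Avg with any $\alpha>2$ attains both orders.*

**Comparison with a fixed target.** The $O(\log T)$ bound of Li, Hu and Li keeps the target fixed as $T$ grows. In $R_T^{\rm const}$, the worst constant target is chosen for each horizon, just as (1) covers the worst sequence for each horizon. On this common footing both regrets have order $\sqrt T$, and time variation changes only the coefficient.

**Where the logarithm comes from.** Informally, suppose that the target recruits one new user every $T/n$ rounds. The user recruited $j$ stages ago has about $jT/n$ samples. The estimate of the current threshold then has variance of order $\sum_jn/(jT)\approx n\log n/T$ during most of the horizon.

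To turn this into a lower bound, the thresholds must be uncertain on every scale $j$ and yet stay close to the preset targets. Independent perturbations of the $p_i$ accumulate like a random walk and move the thresholds too far. We instead add one zero-sum perturbation to every dyadic interval of users.

### 5.2 Proof of Theorem 2

**Proof outline.** Lemma 4 turns a Gaussian perturbation satisfying three inequalities into a regret bound. Lemma 5 constructs such perturbations. A density argument then gives (ii).

**Proof details.** Fix a generic $p$ with $m\ge2$. For $m=1$, both coefficients vanish.

A *design* consists of a probability vector $(\tau_1,\dots,\tau_{m-1})$ and a centred Gaussian vector $h\in\mathbb R^n$. Call $k$ *active* if $\tau_k>0$. For active $k$, define

$$x_k=\sum_{i\le k}h_i,\qquad\sigma_k^2=\mathbb Ex_k^2,\qquad Z_k=x_k/\sigma_k,\qquad g^k=\mathbb E[Z_kh].$$

The design has *value* $\gamma>0$ if the following conditions hold.

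- **(D1)** $p_{k+1}\sigma_k\ge\gamma$ for every active $k$.
- **(D2)** $\sum_{i\le k}(\tau_i+\dots+\tau_k)(g_i^k)^2/v_i\le1$ for every active $k$.
- **(D3)** $\sum_{k\text{ active}}\tau_k(g_i^k)^2/v_i\le1$ for every user $i$.

Condition (D2) limits the information from users who have to be selected. Condition (D3) limits the information from the free extra user.

Let $q^T\to p$ be a sequence of profiles. The *staircase* $\mathbf D^T$ visits the active stages in increasing order. Stage $k$ lasts $\tau_kT+O(1)$ rounds and has $d_t=\sum_{i\le k}q_i^T$. This sequence is nondecreasing, and it is admissible for large $T$ because $P_{m-1}<\bar d$.

**Lemma 4.** *Fix a design of value $\gamma$, a sequence $q^T\to p$ and a policy. Let $\mathcal A_T$ be the set of $z\in\mathbb R^n$ such that $q^T+z/\sqrt T\in[0,1]^n$ and*
$$\mathrm{Reg}_T\big(q^T+z/\sqrt T,\ \mathbf D^T\big)\le\gamma\sqrt T/2000 .$$
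*Then $\limsup_T\mathbb P(h\in\mathcal A_T)<1$.*

*Proof.* **Step 1: a reflection.** For active $k$, put $h^k=h-2Z_kg^k$. The Gaussian vector $h-Z_kg^k$ is uncorrelated with $Z_k$, hence independent of it. So $h^k$ has the same law as $h$. Since $\sum_{i\le k}g_i^k=\sigma_k$, the $k$-th partial sum of $h^k$ is $-x_k$.

In Steps 2 and 3 we fix the value of $h$ and let $T\to\infty$. The $o(1)$ terms may depend on $h$. Let $r_k(z)$ be the regret incurred in stage $k$ at the profile $q^T+z/\sqrt T$, divided by $\sqrt T$.

**Step 2: no set suits both profiles.** The profiles given by $h$ and $h^k$ both tend to $p$. By Lemma 1 and continuity, there is $\delta>0$ such that, for large $T$, every set outside $\mathcal S_l$ has gap at least $\delta$ in stage $l$. This holds for every active $l$ and under both profiles.

Name the two profiles $p^+$ and $p^-$, so that in stage $k$ their $k$-th thresholds are $d_t\pm|x_k|/\sqrt T$. Let $S=[k]\cup\{j\}$. Comparing $S$ with $[k]$ under $p^+$ and with $[k+1]$ under $p^-$, equation (3) gives

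$$\Delta_{p^+}(S,d_t)\ge\frac{2p_j^+|x_k|}{\sqrt T},\qquad\Delta_{p^-}(S,d_t)\ge\frac{2(p_{k+1}^--p_j^-)|x_k|}{\sqrt T}.$$

The same bounds hold for $S=[k]$ with $p_j^\pm$ replaced by $0$. For every set $S$, the two gaps therefore sum to at least $(2p_{k+1}-o(1))|x_k|/\sqrt T$.

Let $\mathbb Q$ and $\mathbb Q'$ be the laws of the history through stage $k$ under $h$ and $h^k$, respectively. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\int\min(d\mathbb Q,d\mathbb Q')\ge\frac12e^{-\mathrm{KL}(\mathbb Q,\mathbb Q')}$. Summing over the stage and using (D1), we obtain

$$r_k(h)+r_k(h^k)\ge\tau_k\gamma|Z_k|\,e^{-\mathrm{KL}(\mathbb Q,\mathbb Q')}-o(1). \tag{7}$$

**Step 3: small regret implies little information.** Suppose that $h\in\mathcal A_T$, and take expectations under the profile given by $h$. By Step 2, the expected number of rounds in which the policy leaves the family $\mathcal S_l$ of the current stage $l$ is $O(\sqrt T)$.

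Let $\eta_iT$ be the expected number of rounds, over the whole horizon, in which the current stage is some $l<i$ and $S_t=[l]\cup\{i\}$. Then $\sum_i\eta_i\le1$. The expected number of samples of user $i$ through stage $k$ is at most

$$T\big(\mathbf 1\{i\le k\}(\tau_i+\dots+\tau_k)+\eta_i+o(1)\big).$$

The two profiles differ by $2Z_kg_i^k/\sqrt T$ in coordinate $i$. One sample of user $i$ thus has divergence $(2Z_k^2(g_i^k)^2/v_i+o(1))/T$. The chain rule and (D2) yield

$$\mathrm{KL}(\mathbb Q,\mathbb Q')\le2Z_k^2(1+y_k)+o(1),\qquad y_k:=\sum_i\eta_i\frac{(g_i^k)^2}{v_i}. \tag{8}$$

The $\eta_i$ do not depend on $k$, so (D3) gives $\sum_k\tau_ky_k\le1$. For $h\notin\mathcal A_T$, set $y_k=0$.

**Step 4: averaging.** Suppose that $\mathbb P(h\in\mathcal A_T)\to1$ along a subsequence. Let $I_k$ indicate that both $h$ and $h^k$ lie in $\mathcal A_T$. By Step 1, $\mathbb EI_k\to1$ along this subsequence, and

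$$\sum_k\mathbb E\big[I_k\,(r_k(h)+r_k(h^k))\big]\le2\,\mathbb E\Big[\mathbf 1\{h\in\mathcal A_T\}\sum_kr_k(h)\Big]\le\frac{\gamma}{1000}.$$

By (7) and (8), the amount by which $I_k(r_k(h)+r_k(h^k))$ falls short of $I_k\tau_k\gamma|Z_k|e^{-2Z_k^2(1+y_k)}$ tends to zero for each $h$. This shortfall is at most $\gamma$. Bounded convergence therefore gives

$$\sum_k\tau_k\,\mathbb E\big[|Z_k|e^{-2Z_k^2(1+y_k)}\big]\le0.001+o(1). \tag{9}$$

Now draw $k$ from $\tau$, independently of $h$. Then $Z_k$ is standard normal and $\mathbb Ey_k\le1$. Hence $\mathbb P(0.1\le|Z_k|\le0.6)>0.37$ and $\mathbb P(y_k>4)\le0.25$.

With probability at least $0.12$, the integrand in (9) is thus at least $\min_{0.1\le z\le0.6}ze^{-10z^2}>0.016$. The left side of (9) exceeds $0.0019$, which is a contradiction. ∎

**Lemma 5.** *There is a design of value $\kappa_0$ with a single active stage. There is also a design of value $\kappa/2000$.*

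*Proof.* **A single stage.** Let $k$ attain the maximum defining $\kappa_0$, and put $V=\sum_{i\le k}v_i$. Take $\tau_k=1$ and $h_i=\mathbf 1\{i\le k\}v_iZ/\sqrt V$, with $Z$ standard normal. Then $\sigma_k=\sqrt V$ and $\sum_i(g_i^k)^2/v_i=1$. So (D1)–(D3) hold with $\gamma=\kappa_0$.

**Blocks.** Assign user $i\in[m]$ to the class $\nu(i)=\lfloor\log_2\frac{p_i}{1-p_i}\rfloor$. Classes are intervals of users. Within a class, $p_i$ and $v_i$ each vary by a factor of at most $2$, because their logarithms are 1-Lipschitz functions of the log-odds.

Let class $\nu$ have $n_\nu$ users, and let $\underline p_\nu$ and $\underline v_\nu$ be its smallest values of $p_i$ and $v_i$. If $n_\nu\ge2$, put $L_\nu=\lfloor\log_2n_\nu\rfloor$ and call the first $2^{L_\nu}$ users of the class a *block*.

**The perturbation on one block.** Drop the subscript $\nu$ and number the users of the block $1,\dots,2^L$. For each dyadic interval $I$ of length $2,4,\dots,2^L$, let $\psi_I$ equal $2/|I|$ on the first half of $I$, $-2/|I|$ on the second half, and zero elsewhere. Its partial sums $\Lambda_I(k)=\sum_{i\le k}\psi_I(i)$ form a tent of height one that vanishes outside $I$. Set

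$$h=a\sum_I\xi_I\psi_I$$

on the block, where the $\xi_I$ are independent standard normal variables and $a>0$ is chosen below. Use independent variables on different blocks, and put $h_i=0$ outside the blocks.

The perturbation sums to zero on each block. So $x_k$ involves only the block of $k$, and $g^k$ is supported on that block. We have $\sigma_k=a\lambda_k$, where $\lambda_k^2=\sum_I\Lambda_I(k)^2\le L$.

A tent of half-width $u$ has sum of squares $(2u^2+1)/(3u)\ge2u/3$. Hence $\sum_k\lambda_k^2\ge L2^L/3$. It follows that

$$J=\{k:\lambda_k^2\ge L/9\}\quad\text{satisfies}\quad|J|\ge2^L/4.$$

Since $\lambda_{2^L}=0$, user $k+1$ lies in the block whenever $k\in J$.

An interval containing both $i$ and $k$ has length at least $|i-k|+1$, and there is at most one such interval of each length. For $k\in J$, this gives the key estimate

$$|g_i^k|=\frac a{\lambda_k}\Big|\sum_I\psi_I(i)\Lambda_I(k)\Big|\le\frac{12a}{\sqrt L\,(|i-k|+1)}. \tag{10}$$

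**Stage lengths.** Define

$$Y=\sum_{\nu:\,n_\nu\ge2}|J_\nu|\,\underline p_\nu^2\,\underline v_\nu L_\nu ,$$

and suppose for now that $Y>0$. On each block, give every $k\in J$ the weight $\tau_k=\tau:=\underline p^2\underline vL/Y$, and take $a=\frac1{20}\sqrt{\underline v/\tau}$. All other stages have weight zero. The weights sum to one.

By (10), the sum in (D2) is at most
$$\frac{144a^2\tau}{L\underline v}\sum_{j<2^L}\frac1j\le\frac{144}{400}.$$
The sum in (D3) is at most
$$\frac{144a^2\tau}{L\underline v}\sum_{j\in\mathbb Z}\frac1{(|j|+1)^2}\le\frac{144}{400}\Big(\frac{\pi^2}3-1\Big)<1.$$
Finally, $p_{k+1}\sigma_k\ge\underline p\,a\sqrt L/3=\sqrt Y/60$ for $k\in J$. This design therefore has value $\sqrt Y/60$.

Appendix B proves the deterministic inequality

$$\kappa^2\le248\,\kappa_0^2+704\,Y. \tag{11}$$

Thus $\max(\kappa_0,\sqrt Y)\ge\kappa/31$, and one of the two designs has value $\kappa/2000$. ∎

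We can now prove Theorem 2 with $c=2000^{-2}$.

For (i), take the second design of Lemma 5 and $q^T=p$. We have $\mathbb P(p+h/\sqrt T\in\mathcal O)\to1$. By Lemma 4, for every large $T$, some profile in $\mathcal O$ has regret greater than $c\kappa(p)\sqrt T$ on the staircase.

Suppose that (ii) fails on a set of positive measure. Then, for some rational $\zeta>0$ and some integer $T_0$, the set

$$A=\{p\text{ generic}:\ c\kappa(p)>\zeta,\ \ R_T^\uparrow(p)\le\zeta\sqrt T\text{ for all }T\ge T_0\}$$

has positive measure. Choose a Lebesgue density point $p\in A$ and a design of value $\kappa(p)/2000$ at $p$. Let $u$ be uniform on the unit ball of $\mathbb R^n$ and independent of $h$.

For each fixed $h$, the density property gives $\mathbb P_u\big(p+(u+h)/\sqrt T\in A\big)\to1$. By bounded convergence and Fubini's theorem, there are deterministic $u_T$ in the unit ball such that $q^T=p+u_T/\sqrt T$ satisfies

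$$\mathbb P\big(q^T+h/\sqrt T\in A\big)\to1.$$

Since $\zeta<c\kappa(p)$, this event implies $h\in\mathcal A_T$ for large $T$. This contradicts Lemma 4.

The staircase of a single-stage design is a constant sequence. The same two arguments, applied to the first design of Lemma 5, prove the claims for $R_T^{\rm const}$. ∎

## 6 Conclusion

At generic profiles and for targets set in advance, the leading term of (1) can be lowered to order $\kappa(p)\sqrt T$. Outside a null set of profiles, no policy can lower it by more than a further universal factor. In this sense CUCB-Avg is already optimal. The worst-case coefficient has order $\sqrt{K\log K}$ with $K=\min(n,\bar D)$, and rising targets make the logarithm necessary.

Our upper bound does not cover tied probabilities or targets that react to past responses. These cases, and the exact numerical constant, are not settled here.

## Appendix

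### A Proof of Lemma 1

By the offline solution and (3), the set $[k]$ is optimal at $d=P_k$. Given $S$, let $E=[k]\setminus S$ and $F=S\setminus[k]$, and put $z=\sum_{i\in E}p_i-\sum_{j\in F}p_j$. Then

$$\Delta_p(S,P_k)=\Psi(p):=z^2+\sum_{i\in E}p_i^2-\sum_{j\in F}p_j^2 .$$

If $E=\emptyset$, then $\Psi$ is twice the sum of $p_jp_{j'}$ over pairs $j<j'$ in $F$. This vanishes exactly when $|F|\le1$.

Suppose that $E\ne\emptyset$ and $\Psi(p)=0$. The polynomial $\Psi$ is nonnegative on the open set of strictly decreasing profiles in $(0,1)^n$, so its gradient vanishes at $p$. This forces $p_i=-z$ for every $i\in E\cup F$. As $E\ne\emptyset$, we get $z<0$, so $F\ne\emptyset$ as well. Two different users then have the same probability, contrary to Assumption 1. ∎

### B Proof of Inequality (11)

Let $w_*=\max_{i<m}w_i\le\kappa_0^2$. For each class containing a user $i<m$, let $\omega_\nu$ be its largest weight. We first show that

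$$\sum_\nu\sqrt{\omega_\nu}\le31\sqrt{w_*}. \tag{12}$$

In terms of the odds $o=p_i/(1-p_i)$, we have $v_i=o/(1+o)^2$.

*Classes with $\nu\ge0$.* Here $2^{-\nu-3}\le v_i\le2^{-\nu}$. List these classes as $\nu_1<\nu_2<\cdots$. The first contributes at most $\sqrt{w_*}$ to (12). A user $i$ in any of the others has $p_{i+1}\ge\frac12$, so $2^{-\nu-5}\le\omega_\nu\le2^{-\nu}$ for those classes. Together they contribute at most

$$\frac{2^{-\nu_2/2}}{1-2^{-1/2}}\le\frac{\sqrt{32w_*}}{1-2^{-1/2}}\le20\sqrt{w_*}.$$

*Classes with $\nu<0$.* Here $2^{\nu-2}\le v_i\le2^{\nu+1}$. Let $i_0$ be the first user in these classes. For $i_0\le i<m$,

$$w_i\le w_{i_0}\frac{v_i}{v_{i_0}}\le2^{\nu(i)-\nu(i_0)+3}w_*.$$

These classes contribute at most $\sqrt{8w_*}/(1-2^{-1/2})\le10\sqrt{w_*}$. This proves (12).

By Jensen's inequality, (12) and $w_*\le W$,

$$\sum_{i<m}\frac{w_i}W\log\frac W{w_in_{\nu(i)}^2}\le2\log\sum_{i<m}\frac{\sqrt{w_i/W}}{n_{\nu(i)}}\le2\log\sum_\nu\sqrt{\frac{\omega_\nu}W}\le2\log31<7 .$$

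Consequently,

$$\kappa^2\le\sum_{i<m}w_i\big(8+2\log n_{\nu(i)}\big).$$

Classes with one user have total weight at most $\sum_\nu\omega_\nu\le31w_*$. They contribute at most $248\kappa_0^2$.

In a class with $n_\nu\ge2$, each weight is at most $8\underline p_\nu^2\underline v_\nu$. Also, $n_\nu<2^{L_\nu+1}\le8|J_\nu|$ and $8+2\log n_\nu\le11L_\nu$. These classes contribute at most $704Y$ in total. ∎

### C Proof of Corollary 1

*Upper bounds.* We have $\kappa_0^2\le W\le P_{m-1}\le K$. The entropy of the weights is at most $\log n$, so $\kappa^2\le n\log(en)$.

Since $\sum_{i<m}p_i/\bar D\le1$, Gibbs' inequality also gives

$$\kappa^2\le\sum_{i<m}w_i\log\frac{e\bar D}{p_i}\le\sum_{i<m}p_i\cdot p_i^2\log\frac{e\bar D}{p_i}\le\bar D\log(e\bar D).$$

The last step holds because $x^2\log(e\bar D/x)$ is increasing on $(0,1]$. Thus $\kappa^2\le K\log(eK)$, and Theorem 1 gives both upper bounds.

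*Lower bounds.* Consider the generic profiles in $[\frac14,\frac12]^n$, which form a set of positive measure. For these profiles, either $m=n$ or $m>2\bar D-1$. Hence $m-1\ge K/2$, and

$$W\ge\kappa_0^2\ge\frac{3(m-1)}{256}\ge\frac{3K}{512}.$$

Every weight is at most $\frac1{16}$, so

$$\kappa^2\ge W\log\frac{eW}{w_*}\ge\frac{3K}{512}\log\Big(e\max\Big\{1,\frac{3K}{32}\Big\}\Big)\asymp K\log K.$$

For each policy, Theorem 2(ii) applies at almost every such profile. ∎
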